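# Minimax Specification Testing for Spatial Regression with Mixing Errors of Unknown Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constants, the minimax rate for testing a regression function on an $N$-dimensional grid when the errors form a bounded, stationary, polynomially mixing random field with summable covariances and unknown law. The result covers every dimension $N$, smoothness $\beta$ and mixing exponent $\xi$. The rate of the independent case survives exactly when $\xi$ is at least an explicit threshold, which tends to infinity as $\beta\downarrow N/4$ and to $N/\sqrt2$ as $\beta\to\infty$. For $\xi\le N/2$, testing is as hard as estimation. We also find the rate when the covariance is known and $\xi\ne N$, with a lower bound that holds for uncorrelated errors.

**Résumé.** Nous déterminons la vitesse minimax du test de spécification d'une régression sur une grille lorsque les erreurs forment un champ stationnaire borné, polynomialement mélangeant, de covariances sommables et de loi inconnue. Nous obtenons le seuil de mélange exact à partir duquel la vitesse du cas indépendant est conservée, et traitons aussi le cas d'une covariance connue.

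*AMS Subject Classification:* Primary 62G10; secondary 62M30, 62C20.
*Keywords:* Minimax rate of testing, spatial regression, strong mixing.

## 1. Introduction

Errors in images, field trials and environmental surveys are spatially dependent, and their law is seldom known. The usual substitute for that knowledge is a mixing condition. We ask how small a departure from a regression model can be detected under such a condition. Consider

$$Y_i=r(x_i)+\epsilon_i,\qquad x_i=i/n,\quad i\in I_n=\{1,\dots,n\}^N,$$

and, for a given function $r_0$ and a Hölder ball $\Sigma(\beta,L)$, the problem

$$H_0:r=r_0\qquad\text{versus}\qquad H_1(\rho):\ r-r_0\in\Sigma(\beta,L),\ \|r-r_0\|\ge\rho,$$

where $\|\cdot\|$ is the norm of $L_2([0,1]^N)$. The errors satisfy the mixing condition of Neaderhouser [14] and Tran [17], with decay $t^{-\xi}$ at distance $t$.

For independent errors and $\beta>N/4$, the minimax rate is $n^{-2\beta N/(4\beta+N)}$; see [11], [6], [7]. We call this the classical rate. Bouka [1] gives the same rate for mixing fields when $N\le3$, $\beta\ge(3N-1)/8$ and $\xi>4(4\beta+N)$. That paper assumes a known Matérn correlation and a Gaussian identity for fourth moments, and its lower bound uses Gaussian errors.

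Other specification tests for dependent errors appear in [8] and [15], and bump detection in Gaussian noise with known covariance is treated in [5]. The closest lower bound that we know is due to Marteau and Sapatinas [12]. They show that testing is as hard as estimation in a sequence model whose noise may be arbitrarily dependent. Upper bounds for empirical processes under slow mixing are given in [3]. To our knowledge, the dependence of the testing rate on the spatial mixing exponent has not been determined.

We determine it for all $N$, $\beta$ and $\xi$. Three consequences stand out.

- With unknown covariance, no polynomial mixing rate guarantees the classical rate for all $\beta>N/4$.
- For smooth functions, the mixing coefficients need not be summable. For $N=\beta=2$, the necessary and sufficient condition is $\xi\ge(1+\sqrt{353})/11\approx1.80$, whereas [1] assumes $\xi>40$.
- The classical rate can fail even when the errors are known to be uncorrelated, with known variance.

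Section 2 defines the rates and Section 3 the tests. The assumptions and results are in Section 4, followed by remarks in Section 5 and proofs in Section 6.

## 2. Notation and Minimax Principle

A function belongs to $\Sigma(\beta,L)$ if its derivatives of order at most $\lceil\beta\rceil-1$ are bounded by $L$, and those of top order are Hölder with exponent $\beta+1-\lceil\beta\rceil$ and constant $L$. Put $u=r-r_0$.

Given a class of error laws and a test $\Delta_n$, let $R_0(\Delta_n)$ be the supremum of the type I error over the class. Let $R_1(\Delta_n,\rho)$ be the supremum of the type II error over the class and over $H_1(\rho)$. A sequence $\psi_n$ is the *minimax rate* if the following hold for all $\alpha_1,\alpha_2>0$ with $\alpha_1+\alpha_2<1$.

**(U)** There are $A>0$ and tests with $\limsup R_0(\Delta_n)\le\alpha_1$ and $\limsup R_1(\Delta_n,A\psi_n)\le\alpha_2$.

**(L)** There is $a>0$ such that $\limsup R_0(\Delta_n)\le\alpha_1$ implies $\liminf R_1(\Delta_n,a\psi_n)\ge\alpha_2$.

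Define

$$e_0=\frac{\beta N}{2\beta+N},\qquad e_1=\frac{2\beta N}{4\beta+N},\qquad e_2=\frac{\beta(2\xi+N)}{4\beta+2\xi+N}.$$

Thus $n^{-e_0}$ is the usual rate of estimation and $n^{-e_1}$ is the classical rate of testing. With $\vartheta=(\beta+N)/(2\beta+N)$, put

$$e_*=\begin{cases}
e_3:=\dfrac{\beta N}{2(\beta+N-\xi)},&\xi<\vartheta N,\\[3mm]
e_4:=\dfrac{N(2\beta+N)}{4(\beta+N)},&\vartheta N\le\xi\le\sqrt\vartheta\,N,\\[3mm]
e_5:=\dfrac{(2\beta+N)\,\xi(N+\xi)}{2(N+\xi)^2+2\beta(N+2\xi)},&\xi>\sqrt\vartheta\,N.
\end{cases}$$

The exponent for unknown covariance will be

$$e=\begin{cases}e_0,&\xi\le N/2,\\ \min(e_1,e_2,e_*),&\xi>N/2.\end{cases}\tag{2.1}$$

For known covariance it will be

$$\tilde e=\min\{\beta,e_1,\max(e,q)\},\qquad
q=\begin{cases}\dfrac{N\xi}{2(N+\xi)},&\xi\le N,\\[3mm]\dfrac{\beta\xi}{4\beta+\xi-N},&\xi\ge N.\end{cases}\tag{2.2}$$

Cross-multiplication gives the following facts.

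**(F1)** We have $e_0\le e\le\min(\beta,e_1)$. Each of $e>e_0$ and $e_2>e_0$ is equivalent to $\xi>N/2$.

**(F2)** The exponent $e_*$ is continuous and nondecreasing in $\xi$, and equals $\max(e_4,e_5)$ for $\xi\ge\vartheta N$. Also $e_5>e_1$ for $\xi\ge N$.

**(F3)** We have $e_4<e_1$ if and only if $\beta>N/2$. For $N/2<\xi<\vartheta N$, we have $e_3<e_2$ if and only if $\beta>\xi+N/2$.

The positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the parameters of the function and error classes, unless a subscript shows otherwise. We always take $n$ large.

## 3. The Optimal Test Procedure

**Windows.** Let $n'$ be the power of two in $(n/8,n/4]$. Cover the grid by at most $8^N$ cubes of side $n'$, called windows. Each is a corner of a cube of side $2n'$ inside the grid. We test in every window at level $\alpha_1/8^N$ and reject if one test rejects. For power, it suffices to study the window where $u$ has the largest norm.

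Our assumptions are invariant under translations and reflections. After rescaling, we may therefore suppose, here and in the proofs of the upper bounds, that:

- $n$ is a power of two and the observations are indexed by $\{1,\dots,2n\}^N$;
- $x_i$ is a vertex of the cube $(i-[0,1]^N)/n$;
- $u$ satisfies the Hölder bounds on $[0,2]^N$, and $\int_{[0,2]^N}u^2\le8^N\|u\|^2$.

**Blocks.** For a power of two $b\le n/4$, put $m=n/b$. Block $k\in\mathbb Z^N$ at scale $b$ is $bk+\{1,\dots,b\}^N$. Write $Z_k=u_k+W_k$ for the means over this block of $Y_i-r_0(x_i)$, $u(x_i)$ and $\epsilon_i$, respectively. The symbol $\operatorname{av}_k$ denotes the mean over $k\in\{0,\dots,m-1\}^N$.

The *partner* $k'$ of $k$ is obtained by adding $2$ to $k_1$ if $k_1\equiv0,1\pmod4$, and subtracting $2$ otherwise. This map is an involution, and partner blocks are at distance more than $b$. Put $\nu(b)=Sb^{-N/2}$, where $S^2$ bounds the sum of the absolute covariances.

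**Scales.** Let $\psi=n^{-e}$, and let $b(y)$ be the least power of two with $(b/n)^\beta\ge y$. Let $b_*$ be the least power of two that is at least $\psi^{-2/N}$. Set

$$b_0=b(\psi),\qquad\nu_0=\nu(b_0),\qquad y_*=\min\{\psi^{2\beta/(2\beta+N)},(b_*/n)^\beta\}.$$

Let $J\ge0$ be the least integer with $2^J\nu_0\ge y_*$, and put $b_j=b(2^j\nu_0)$ for $1\le j\le J$. For a large constant $\Lambda$, let $\tau_j=\Lambda2^j\nu_0$. Writing $[z]_\tau=\max(-\tau,\min(z,\tau))$, define

$$g_0(z)=[z]_{\tau_0},\qquad g_j(z)=[z]_{\tau_j}-[z]_{\tau_{j-1}}\quad(j\ge1).$$

**Statistics.** Terms with index $j$ are computed at scale $b_j$. The statistic $T_2$ is computed at scale $b_0$, and $T_4$ at scale $b_*$. With $\mathcal S=\{0,4,\dots,m-4\}^N$, put

$$T_1=\sum_{j=0}^J\operatorname{av}_kZ_kg_j(Z_{k'}),\qquad
T_2=\operatorname{av}_{s\in\mathcal S}\big|\operatorname{av}_kZ_kg_0(Z_{k'+s})\big|,$$

$$T_3=\frac{\nu_0}{\log^2n}\sum_{j=0}^J\sup_{\omega\in\mathbb R^N}\big|\operatorname{av}_kZ_{k'}\exp(\mathrm i\omega\cdot k)\big|,\qquad
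T_4=\operatorname{av}_kZ_k^2.$$

If $\xi>N/2$, we reject when $\max(T_1,T_2,T_3,T_4)>c_0\psi^2$, for a large constant $c_0$. If $\xi\le N/2$, we reject when $T_4>c_0\psi^2$.

The main statistic is $T_1$. Omitting neighbouring pairs to reduce the effect of correlation is a known device; see [15]. Clipping one factor further lowers the bias bound from $b_0^{-\xi}$ to $b_0^{-\xi-N/2}$. The layers $j\ge1$ and $T_4$ recover the large values of $u$ lost by clipping. The statistics $T_2$ and $T_3$ detect cases in which the clipped noise cancels the signal.

When the covariance is known and $\tilde e>e$, we take $\psi=n^{-\tilde e}$, work at scale $b(\psi)$, and reject when

$$T_5=\operatorname{av}_k\big(Z_kZ_{k'}-\mathbb EW_kW_{k'}\big)>c_0\psi^2.$$

## 4. Assumptions and Main Results

### 4.1. Assumptions

Fix positive constants $S,B,D,\xi$.

**Assumption 1.** The field $(\epsilon_i)_{i\in\mathbb Z^N}$ is centred and strictly stationary. Its covariance $\gamma$ satisfies $\sum_h|\gamma(h)|\le S^2$.

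**Assumption 2.** $|\epsilon_i|\le B$ almost surely.

**Assumption 3.** For disjoint finite nonempty sets $E_1,E_2\subset\mathbb Z^N$,

$$\alpha(E_1,E_2)\le D\min(|E_1|,|E_2|)\operatorname{dist}(E_1,E_2)^{-\xi}.$$

Here $\alpha(E_1,E_2)$ is the supremum of $|\mathbb P(A_1\cap A_2)-\mathbb P(A_1)\mathbb P(A_2)|$ over events $A_1,A_2$ determined by the errors on $E_1,E_2$, respectively. We call $D$ the mixing constant.

Let $\mathcal P$ be the class of laws satisfying Assumptions 1–3, and $\mathcal P_\gamma$ its subclass with covariance $\gamma$. Write $\delta$ for the indicator of the origin.

**Remark 1.** Stationarity, boundedness and the form of the mixing condition are as in [1]. We require neither isotropy nor a fourth-moment identity. Summability of $\gamma$ is automatic when $\xi>N$. The upper bounds use Assumption 3 only when $|E_1|\le2$. Hence the rates are unchanged if $\min(|E_1|,|E_2|)$ is replaced by any larger finite function of this minimum.

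### 4.2. Results

The first two theorems show that $n^{-e}$ is the minimax rate over $\mathcal P$.

**Theorem 4.1.** *For all $N\ge1$ and $\beta,\xi>0$, the test of Section 3 satisfies* (U) *over $\mathcal P$ with $\psi_n=n^{-e}$, for suitable $\Lambda$ and $c_0$.*

**Theorem 4.2.** *For all $N\ge1$ and $\beta,\xi>0$,* (L) *holds over $\mathcal P$ with $\psi_n=n^{-e}$. This remains true if power is required only under i.i.d. errors.*

The next theorem measures the value of knowing the covariance.

**Theorem 4.3.** *Let $\xi\ne N$ and $\psi_n=n^{-\tilde e}$.*

*(i) Property* (U) *holds over every nonempty $\mathcal P_\gamma$, with constants independent of $\gamma$.*

*(ii) Property* (L) *holds over the class $\mathcal P_{\sigma^2\delta}$ of uncorrelated errors, for each fixed $0<\sigma\le\min(B/9,S/2)$.*

**Corollary 4.4.** *Let $\beta>N/4$, and let $\xi_\beta$ be the positive root of*

$$(8\beta^2+2\beta N+N^2)\xi^2+N^2(N-2\beta)\xi-4\beta N^2(\beta+N)=0.$$

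*The classical rate is attainable over $\mathcal P$ if and only if*

$$\xi\ge\xi^*(\beta):=\max\Big\{\frac{N(4\beta+N)}{2(4\beta-N)},\ \xi_\beta\Big\}.$$

*For $\xi\ne N$, it is attainable for every known covariance if and only if $\xi\ge\min\{2N,\xi^*(\beta)\}$.*

## 5. Concluding Remarks

Each exponent in (2.1) other than $e_1$ corresponds to a way in which mixing noise can imitate a signal. The exponents $e_0$ and $e_2$ come from a dense field of faint smooth bumps, and $e_3$ comes from sparse higher bumps. For $e_4$ and $e_5$, the noise produces a bounded number of bumps. Their effect on conditional means is offset by events too rare to occur in the sample.

Some questions remain. At $\xi=N$, monotonicity of the classes gives the known-covariance rate only in the form $n^{-\tilde e+o(1)}$. Our critical values are conservative, and the tests use $\beta$ and the constants of the class. We do not treat adaptation to $\beta$ or unbounded errors.

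## 6. Proofs of main results

### 6.1. Preliminary Lemmas

We use the inequality $|\operatorname{Cov}(X,X')|\le4\alpha\|X\|_\infty\|X'\|_\infty$ of [10], where $\alpha$ is the mixing coefficient of the two variables. If $|X|\le1$ depends on at most two errors, and $\mathcal F$ is generated by errors at distance at least $\ell$ from them, it gives

$$\mathbb E|\mathbb E(X\mid\mathcal F)-\mathbb EX|\lesssim\ell^{-\xi}.\tag{6.1}$$

Assumption 1 gives

$$\operatorname{Var}\sum_ia_i\epsilon_i\le S^2\sum_ia_i^2,\qquad\text{hence}\qquad\mathbb EW_k^2\le\nu(b)^2.\tag{6.2}$$

For $0<\tau\le\infty$, put $H_\tau=\int_{[0,1]^N}|u|\min(|u|,\tau)$.

**Lemma 6.1.** *Let $Q$ be a cube of side $t\le1$ in the domain of $u$, and let $\mu=\max_Q|u|$.*

*(i) For $x,y\in Q$, $|u(x)-u(y)|\lesssim\mu|x-y|/t+t^\beta$.*

*(ii) If $\mu\ge C_1t^\beta$, then on some subcube of side $c_1t$, the function $u$ has constant sign and $|u|\ge\mu/2$.*

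*(iii) We have $\max_{[0,1]^N}|u|\lesssim\|u\|^{2\beta/(2\beta+N)}$. At every scale,*

$$\operatorname{av}_k|u_k|\min(|u_k|,\tau)\lesssim H_\tau+n^{-2\beta}.$$

*Proof.* On $Q$, the function $u$ is within $Ct^\beta$ of a Taylor polynomial. By equivalence of norms on polynomials, its gradient is at most $C(\mu+t^\beta)/t$. This proves (i), and (ii) follows by applying (i) near a maximizer.

Take $C_1\ge L$. The first claim of (iii) follows from (ii) with $t=(\max|u|/C_1)^{1/\beta}$. For the second, $y\min(y,\tau)$ is within a factor two of the convex function $\int_0^y\min(z,\tau)\,dz$. Jensen's inequality reduces the claim to $b=1$. Now apply (ii) to each cube of side $1/n$. □

Let $K$ be a large power of two. A *cell* at scale $b$ is a dyadic cube of side $Kb/n$. It consists of $K^N$ blocks and is closed under taking partners. Call it *large* if the maximum $\mu$ of $|u|$ on it is at least $K^{\beta+1}(b/n)^\beta$. By Lemma 6.1, in a large cell,

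$$|u_k-u_{k'}|\le C\mu/K\ \text{ for every block},\qquad|u_k|\ge\mu/2\ \text{ for a proportion at least $c$ of the blocks},\tag{6.3}$$

where $c,C$ do not depend on $K$. For a sufficiently large fixed $K$, summing over cells gives

$$\operatorname{av}_ku_k^2\gtrsim\int_{[0,1]^N} u^2\,\mathbf 1\{|u|>K^{\beta+1}(b/n)^\beta\},\qquad
\operatorname{av}_ku_ku_{k'}\ge c\|u\|^2-C(b/n)^{2\beta}.\tag{6.4}$$

The next lemma rests on conditional expectations of single errors, in the spirit of [4]. Put

$$\chi(b)=\min\big\{n^{-N/2},\ (b^\xi n^N)^{-\xi/(N+2\xi)}\big\}.$$

**Lemma 6.2.** *Suppose that $|G_k|\le\tau$ and that $G_k$ depends only on errors in blocks $l\equiv k'\pmod4$. Then*

$$\mathbb E|\operatorname{av}_kW_kG_k|\lesssim\tau(b^{-\xi}+n^{-N/2}),\tag{6.5}$$

$$\mathbb E|\operatorname{av}_kW_kG_k|\lesssim\tau(b^{-\xi}+\chi(b))+n^{-N/2}(\operatorname{av}_k\mathbb EG_k^2)^{1/2}.\tag{6.6}$$

*Moreover,*

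$$\mathbb E\sup_\omega|\operatorname{av}_kW_{k'}\exp(\mathrm i\omega\cdot k)|\lesssim b^{-\xi}+n^{-N/2}\sqrt{\log n}.\tag{6.7}$$

*Proof.* Cut the blocks into cubes of side $\ell\le b$, a power of two. Sort these cubes into at most $8^N$ families, according to the block index modulo $4$ and the cube index modulo $2$.

Fix a family $Q_1,Q_2,\dots$. Let $X_t$ be the sum of the errors in $Q_t$, and $G^{(t)}$ the weight of its block. Let $\mathcal F_0$ be generated by all blocks in the partner residue class, and obtain $\mathcal F_t$ by adding the errors in $Q_1,\dots,Q_t$. All weights are $\mathcal F_0$-measurable. Write

$$\sum_tG^{(t)}X_t=\sum_tG^{(t)}\mathbb E(X_t\mid\mathcal F_{t-1})+\sum_tG^{(t)}\{X_t-\mathbb E(X_t\mid\mathcal F_{t-1})\}.$$

By (6.1), the first sum has $L_1$ norm $O(\tau n^N\ell^{-\xi})$. The second is a martingale with second moment at most $\sum_t\mathbb E(G^{(t)}X_t)^2$. By (6.2), this is $O(\tau^2n^N)$. Taking $\ell=b$ and dividing by $n^N$ proves (6.5).

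Alternatively, expand $X_t^2$ and apply (6.1) at distance $b$ to get

$$\mathbb E(G^{(t)}X_t)^2\lesssim\ell^N\mathbb E(G^{(t)})^2+\tau^2\ell^{2N}b^{-\xi}.$$

Thus the left side of (6.6) is at most a constant times

$$\tau\ell^{-\xi}+\tau(\ell/n)^{N/2}b^{-\xi/2}+n^{-N/2}(\operatorname{av}_k\mathbb EG_k^2)^{1/2}.$$

Choose $\ell\asymp\min\{b,(b^\xi n^N)^{1/(N+2\xi)}\}$ and combine with (6.5) to obtain (6.6).

For (6.7), use the same decomposition with $\ell=b$ and weights $\cos(\omega\cdot k')$ or $\sin(\omega\cdot k')$. The first sum is bounded, uniformly in $\omega$, by $\sum_t|\mathbb E(X_t\mid\mathcal F_{t-1})|$. For $p\ge2$, martingale differences $d_t$ with values in $L_p$ satisfy $\mathbb E\|\sum d_t\|_p^2\le(p-1)\sum\mathbb E\|d_t\|_p^2$; see [16]. Apply this on the torus with $p=\log n$. By Bernstein's inequality, the supremum of a trigonometric polynomial of degree at most $n$ in each variable is at most $Cn^{N/p}$ times its $L_p$ norm. This proves (6.7). □

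In the next two lemmas, $\xi>N/2$ and $\psi=n^{-e}$. We have $J=O(\log n)$ and $\max_jb_j=o(n)$. Since $e_0<e<N/2$,

$$n^{c-N/2}\le\psi\le n^{-c}\nu_0,\qquad b_j\ge n^cb_0,\quad\nu(b_j)\le n^{-c}\nu_0\quad(1\le j\le J).\tag{6.8}$$

Put $x=\psi^{2/(2\beta+N)}$ and $y=x^{\beta+N}$, so that $\psi^2=x^\beta y$. Comparing powers of $n$ shows that

$$y\ge n^{-N/2}\iff e\le e_4,\qquad y\ge\big((nx)^\xi n^N\big)^{-\xi/(N+2\xi)}\iff e\le e_5,\tag{6.9}$$

and likewise with all inequalities reversed. Also, $y\ge(nx)^{-\xi}$ if and only if $e\le\xi(2\beta+N)/(2(\beta+N+\xi))$. This last number is at least $e_5$, and it is at least $e_4$ when $\xi\ge\vartheta N$. Hence

$$y\ge(nx)^{-\xi}\qquad\text{if }\xi\ge\vartheta N.\tag{6.10}$$

**Lemma 6.3.** $\displaystyle\nu_0n^{-N/2}+\sum_{j=0}^J2^j\nu_0\{b_j^{-\xi}+\chi(b_j)\}\lesssim\psi^2$.

*Proof.* The bounds $\nu_0n^{-N/2}\lesssim\psi^2$ and $\nu_0b_0^{-\xi}\lesssim\psi^2$ are equivalent to $e\le e_1$ and $e\le e_2$. They cover $j=0$. For $j\ge1$, the numbers $t_j=b_j/n$ satisfy $t_j^\beta\asymp2^j\nu_0$ and $t_j\lesssim\min(x,b_*/n)$.

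First consider $\sum_{j\ge1}t_j^\beta b_j^{-\xi}$. If $\beta\le\xi$, each term is $O(\nu_0b_1^{-\xi})=O(n^{-c}\psi^2)$. If $\beta>\xi$, the sum has the order of its last term. For $\xi<\vartheta N$, that term is $O(n^{-\beta}b_*^{\beta-\xi})=O(\psi^2)$, because $e\le e_3$. For $\xi\ge\vartheta N$, it is $O(x^\beta(nx)^{-\xi})=O(\psi^2)$ by (6.10).

Next consider $\sum_{j\ge1}t_j^\beta\chi(b_j)$. If $e\le e_4$, it is $O(x^\beta n^{-N/2})=O(\psi^2)$ by (6.9). If $e>e_4$, then (F2) and (F3) give $\beta>N/2$ and $e\le e_5$, even with $e_5$ evaluated at $\min(\xi,N)$. As $\chi$ is nonincreasing in $\xi$, we may suppose $\xi\le N$. Use the second term in the definition of $\chi$. Since $\xi^2/(N+2\xi)\le N/3<\beta$, the resulting sum has the order of its last term, which is $O(\psi^2)$ by (6.9). □

Decompose $T_1=\sum_j(\mathcal M_j+\mathcal N_j+\mathcal R_j)$, where

$$\mathcal M_j=\operatorname{av}_ku_k\{g_j(Z_{k'})-g_j(W_{k'})\},\quad
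\mathcal N_j=\operatorname{av}_ku_{k'}g_j(W_k),\quad
\mathcal R_j=\operatorname{av}_kW_kg_j(Z_{k'}).$$

Write $H=H_{\tau_J}$.

**Lemma 6.4.** *For large $\Lambda$, with probability at least $1-C/\Lambda$,*

$$\sum_j\mathcal M_j\ge c_2H-C\psi^2,$$

*where $c_2$ and $C$ do not depend on $\Lambda$.*

*Proof.* Take $\Lambda\ge2^{\beta+2}K^{\beta+1}$. The increment $\Gamma_j(t,w)=g_j(t+w)-g_j(w)$ satisfies $t\Gamma_j\ge0$ and $|\Gamma_j|\le\min(|t|,2\tau_j)$. If $|w|\le\tau_j/4$, then:

- $|\Gamma_0|\ge\min(|t|,\tau_0/2)$;
- for $j\ge1$, $\Gamma_j=0$ when $|t|\le\tau_j/4$, and $|\Gamma_j|\ge\tau_j/4$ when $|t|\ge\tau_j$.

Let $\mathcal M_j^\circ=\operatorname{av}_ku_k\Gamma_j\big(u_{k'},W_{k'}\mathbf 1\{|W_{k'}|\le\tau_j/4\}\big)$. We bound the mean of its terms in each cell. In a large cell, (6.3) gives

$$u_k\Gamma_j\ge|u_{k'}||\Gamma_j|-C\mu\min(\mu,\tau_j)/K.$$

For $j=0$ and $K$ large, a large cell therefore contributes at least $c\mu\min(\mu,\tau_0)$. In any other cell, $\mu\le C_K\psi$.

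For $j\ge1$, a cell with $\mu\le\tau_j/4$ contributes zero, and all other cells are large. They contribute at least $c\mu\tau_j$ if $\mu\ge2\tau_j$, and at least $-C\tau_j^2/K$ otherwise. By Lemma 6.1(ii), their total volume is at most $C|\{|u|>\tau_j/8\}|$. Summing geometric series pointwise gives

$$H_{\tau_0}+\sum_{j\ge1}\tau_j\int|u|\mathbf 1\{|u|\ge2\tau_j\}\gtrsim H,\qquad\sum_{j\ge1}\tau_j^2\,|\{|u|>\tau_j/8\}|\lesssim H.$$

Hence $\sum_j\mathcal M_j^\circ\ge(c-C/K)H-C_K\psi^2$. Fix $K$ so that the first coefficient is positive.

By (6.2), $\mathbb P(|W_k|>\tau_j/4)\le16\cdot4^{-j}\Lambda^{-2}$. Consequently

$$\mathbb E\sum_j|\mathcal M_j-\mathcal M_j^\circ|\lesssim\Lambda^{-2}\sum_j4^{-j}\operatorname{av}_k|u_k|\min(|u_{k'}|,\tau_J)\lesssim\Lambda^{-2}(H+\psi^2).$$

The last step bounds both $|u_k|$ and $|u_{k'}|$ by their maximum and uses Lemma 6.1(iii). Markov's inequality at level $(H+\psi^2)/\Lambda$ completes the proof. □

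**Lemma 6.5.** *Let $\mathcal A\subset\mathbb Z^N$ be a stationary random set, $h\ge1$ an integer and $\varepsilon>0$. Then*

$$\mathbb P\big(0\in\mathcal A,\ |\mathcal A\cap[0,h)^N|<(\varepsilon h)^N\big)\le N\varepsilon.$$

*Proof.* Put $\mathcal A_0=\mathcal A$. Let $\mathcal A_j$ consist of the points whose forward segment of $h$ sites in direction $j$ contains at least $\varepsilon h$ points of $\mathcal A_{j-1}$. Any segment of $h$ sites in that direction contains fewer than $\varepsilon h$ points of $\mathcal A_{j-1}\setminus\mathcal A_j$, as one sees by considering the first such point. By stationarity, $\mathbb P(0\in\mathcal A_{j-1}\setminus\mathcal A_j)\le\varepsilon$. Finally, $0\in\mathcal A_N$ implies $|\mathcal A\cap[0,h)^N|\ge(\varepsilon h)^N$. □

We now prepare the lower bounds, on the original grid. Fix $0<\sigma\le\min(B/9,S/2)$. Let $w$ be an i.i.d. field with density proportional to $(1-z^2/(19\sigma_w^2))_+^8$, where $\sigma^2/2\le\sigma_w^2\le\sigma^2$. Its variance is $\sigma_w^2$, and $|w_i|\le B/2$. For a finite set $E$ and $v\in\mathbb R^E$, let $p_v$ be the density of $w_E+v$. Call any function of the form $F(v)=\mathbb P(w_E+v\in\mathcal A)$ a *smoothed indicator* on $E$.

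**Lemma 6.6.** *The following bounds hold uniformly in the finite sets involved.*

*(i) The first and second derivatives of a smoothed indicator in direction $v$ are $O(|v|)$ and $O(|v|^2)$, where $|v|$ is the Euclidean norm.*

*(ii) The Hellinger distance between $(p_v+p_{-v})/2$ and $p_0$ is $O(|v|^2)$.*

*(iii) If $\eta$ is a bounded centred stationary field independent of $w$, the coefficients of $w+\eta$ satisfy*

$$\alpha(E_1,E_2)\lesssim|E_1|\min\Big\{\mathbb E|\eta_0|,\ \mathbb E\eta_0^2+\sup_{i,G}|\mathbb E\eta_iG(\eta_{E_2})|\Big\},$$

*where $i\in E_1$ and $G$ is a smoothed indicator on $E_2$.*

*Proof.* Let $\lambda_1,\lambda_2$ be the first two derivatives of the log-density along a shift in direction $v$. Under that density, $\lambda_1$ is a sum of independent centred variables. The exponent $8$ ensures that $\mathbb E\lambda_1^4+\mathbb E\lambda_2^2\lesssim|v|^4$. Since $p'=\lambda_1p$ and $p''=(\lambda_1^2+\lambda_2)p$, (i) follows.

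Similarly, $\|(p^{1/2})''\|_2\lesssim|v|^2$ and $\|(p^{1/4})'\|_4\lesssim|v|$. The first bound gives $\|\sqrt{p_v}+\sqrt{p_{-v}}-2\sqrt{p_0}\|_2\lesssim|v|^2$. The second then gives (ii), because

$$0\le\sqrt{(p_v+p_{-v})/2}-(\sqrt{p_v}+\sqrt{p_{-v}})/2\le(p_v^{1/4}-p_{-v}^{1/4})^2/2.$$

For (iii), condition on $\eta$. The covariance of two event indicators becomes $\operatorname{Cov}(F(\eta_{E_1}),G(\eta_{E_2}))$ for smoothed indicators $F,G$. Expand $F$ at zero to order zero or one, and use (i). □

**Bump fields.** We use a lattice version of Matérn's hard-core process [13]. For a power of two $b$, put $Q_b=\{0,\dots,b-1\}^N$. Mark sites independently with probability $(2b+1)^{-N}$. Let $\Pi_b$ be the set of marked sites with no other mark within sup-distance $b$. Its intensity $\iota_b$ satisfies $cb^{-N}\le\iota_b\le b^{-N}$.

Let $d_z$ be independent copies of a random function $d$ supported in $Q_b$. Independently, let the $U_z$ be i.i.d., equal to $\pm1$ with probability $p/2$ each and to $0$ otherwise. The *bump field* with scale $b$, density $p$ and shape $d$ is

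$$\eta_i=\sum_{z\in\Pi_b}U_zd_z(i-z).$$

It is centred and stationary, and its bumps are disjoint. Its covariance is $\iota_bp\,\mathbb E(d\star d)$, where $(d\star d)(h)=\sum_id(i)d(i+h)$. Sets at distance more than $4\sqrt Nb$ are independent. At any distance,

$$\alpha(E_1,E_2)\le\mathbb P(\eta\not\equiv0\text{ on }E_1)\le p|E_1|.\tag{6.11}$$

We also use that $\alpha(E_1,E_2)$ for a sum of independent fields is at most the sum of their coefficients [2, Theorem 5.1].

The next lemma turns a small covariance into white noise. Superpositions of rare components that are uncorrelated and strongly mixing go back to [9].

**Lemma 6.7.** *Let $\xi\ne N$. There is $\varepsilon_0>0$ with the following property. Suppose $\ell$ is a power of two, $f$ is a random function on $Q_\ell$ with $|f|\le1$, and*

$$0\le\kappa\ell^{2N}\le\varepsilon_0\min(1,\ell^{N-\xi}).$$

*Then there is a centred stationary field $V$ with $|V_i|\le B/8$, mixing constant at most $D/4$, and covariance $\lambda\delta-\kappa\,\mathbb E(f\star f)$, for some $0\le\lambda\le\sigma^2/2$.*

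*Proof.* Condition on $f$. Put $f_\pm=2\pm f$ on $Q_\ell$, with total masses $m_\pm\le3\ell^N$. Then

$$\tfrac12(m_+^2+m_-^2)\delta-f\star f=4\,\mathbf 1_{Q_\ell}\star\mathbf 1_{Q_\ell}+\tfrac12\sum_\pm(m_\pm^2\delta-f_\pm\star f_\pm).\tag{6.12}$$

For either sign, draw a site $X$ with law $f_\pm/m_\pm$. Let $\pi_j$ be its conditional law given the dyadic cube of side $2^j$ containing it. This is a reverse martingale, running from $\delta(\cdot-X)$ to $f_\pm/m_\pm$, and $\pi_j\le3\cdot2^{-jN}$. Orthogonality of its increments gives

$$m_\pm^2\delta-f_\pm\star f_\pm=m_\pm^2\sum_{j=1}^{\log_2\ell}\mathbb E\big[(\pi_{j-1}-\pi_j)\star(\pi_{j-1}-\pi_j)\big].$$

Insert this in (6.12), multiply by $\kappa$, and average over $f$. Translating a shape leaves its autocorrelation unchanged. The at most three terms at each scale can be merged by choosing one at random and rescaling. We obtain

$$\lambda\delta-\kappa\,\mathbb E(f\star f)=\sum_{j=0}^{\log_2\ell}\mathbb E(d_j\star d_j),\qquad\lambda\le9\kappa\ell^{2N},$$

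where $d_j$ is supported in $Q_{2^j}$ and $|d_j|\lesssim\sqrt\kappa\,\ell^N2^{-jN}$.

Let $V$ be the sum of independent bump fields with scales $2^j$, densities $p_j=c2^{-j\xi}$ and shapes $d_j/\sqrt{\iota_{2^j}p_j}$. It has the required covariance. By (6.11) and the finite ranges, its mixing constant is at most $D/4$ for small $c$. Finally,

$$|V_i|\lesssim\sqrt\kappa\,\ell^N\sum_j2^{j(\xi-N)/2}\lesssim\sqrt{\varepsilon_0}.$$

Take $\varepsilon_0$ small. □

### 6.2. Proof of Theorem 4.1

Under $H_0$, (6.2) gives $\mathbb ET_4\lesssim\psi^2$. In general,

$$T_4\ge\tfrac12\operatorname{av}_ku_k^2-\operatorname{av}_kW_k^2.\tag{6.13}$$

If $\xi\le N/2$, then $(b_*/n)^\beta\asymp\psi$. By (6.4), $\operatorname{av}_ku_k^2\ge c\|u\|^2-C\psi^2$, and Markov's inequality proves the theorem. From now on, $\xi>N/2$.

**Level.** Since $|g_j(z)|\le|z|$, Lemmas 6.1(iii), 6.2 and 6.3, together with (6.8), give

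$$\sum_j\mathbb E|\mathcal R_j|\le C_\Lambda\psi^2+n^{-c}\psi\|u\|.\tag{6.14}$$

Under $H_0$ we have $T_1=\sum_j\mathcal R_j$. Also, by (6.5), (6.7) and Lemma 6.3, $\mathbb ET_2\le C_\Lambda\psi^2$ and $\mathbb ET_3=o(\psi^2)$. Given $\Lambda$, a large $c_0$ therefore yields the required level.

**Power.** Suppose $\|u\|\ge A\psi$, with $A\ge1$.

*Step 1: we may assume $H\gtrsim\psi\|u\|$.* If $y_*=\psi^{2\beta/(2\beta+N)}$, Lemma 6.1(iii) gives

$$H\ge\|u\|^2\min(1,\tau_J/\max|u|)\gtrsim\|u\|^2(\psi/\|u\|)^{2\beta/(2\beta+N)}\ge\psi\|u\|.$$

Otherwise $\tau_J\ge\Lambda(b_*/n)^\beta$. If $H\ge\|u\|^2/2$, the claim holds. If not, $\int u^2\mathbf 1\{|u|>\tau_J\}\ge\|u\|^2/2$. By (6.4) and (6.13), $T_4$ then rejects with probability at least $1-C/A^2$ for large $A$.

*Step 2: we may assume that the Fourier transforms are small.* At scale $b_j$, put

$$\Phi_j=\sup_\omega|\operatorname{av}_ku_{k'}\exp(\mathrm i\omega\cdot k)|.$$

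If some $\Phi_j\ge(c_0+1)\psi^2\log^2n/\nu_0$, then $T_3$ rejects with probability tending to one, by (6.7). Otherwise (6.8) gives

$$\Phi_0\le n^{-c}\psi,\qquad\sum_{j\ge1}\nu(b_j)\Phi_j\le n^{-c}\psi^2.\tag{6.15}$$

The function $k\mapsto\mathbb Eg_j(W_0)g_j(W_k)$ is positive definite, with spectral mass at most $\nu(b_j)^2$. Hence $\mathbb E\mathcal N_j^2\le\nu(b_j)^2\Phi_j^2$. By (6.14), (6.15) and Step 1,

$$\mathbb E\Big(\sum_{j\ge1}|\mathcal N_j|+\sum_{j\ge0}|\mathcal R_j|\Big)\le(C_\Lambda/A+o(1))H.\tag{6.16}$$

*Step 3: a large $\mathcal N_0$ is detected by $T_2$.* At scale $b_0$, define

$$\mathcal N(s)=\operatorname{av}_ku_{k'}g_0(W_{k+s}).$$

This field is stationary in $s$, and $\mathcal N(0)=\mathcal N_0$. Put $\Gamma_l=g_0(Z_l)-g_0(W_l)$ for observed blocks, and $\Gamma_l=0$ elsewhere. For $s\in\mathcal S$,

$$\operatorname{av}_kZ_kg_0(Z_{k'+s})=\mathcal N(s)+\mathcal M(s)+\mathcal R(s),$$

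where $\mathcal M(s)=\operatorname{av}_ku_{k'}\Gamma_{k+s}$ and $\mathcal R(s)=\operatorname{av}_kW_kg_0(Z_{k'+s})$.

By (6.5), $\mathbb E|\mathcal R(s)|\le C_\Lambda\psi^2$. Since $|\Gamma_l|\le|u_l|$, Parseval's identity gives

$$\operatorname{av}_{s\in\mathcal S}\mathcal M(s)^2\le4^Nm^{-N}\Phi_0^2\sum_l\Gamma_l^2\lesssim\Phi_0^2\|u\|^2.$$

Therefore

$$\mathbb E\operatorname{av}_{s\in\mathcal S}\big(|\mathcal M(s)|+|\mathcal R(s)|\big)\le(C_\Lambda/A+o(1))H.\tag{6.17}$$

Apply Lemma 6.5 to $\{s:|\mathcal N(4s)|>c_2H/4\}$, with $h=m/4$. Outside an event of probability $N\varepsilon$, either

$$|\mathcal N_0|\le c_2H/4\qquad\text{or}\qquad\operatorname{av}_{s\in\mathcal S}|\mathcal N(s)|\ge\varepsilon^Nc_2H/4.$$

Combine this with Lemma 6.4, (6.16), (6.17) and Markov's inequality. For large $A$, either $T_1\ge c_2H/2$ or $T_2\ge\varepsilon^Nc_2H/8$, except with probability

$$C/\Lambda+N\varepsilon+C_{\Lambda,\varepsilon}/A+o(1).$$

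These bounds are uniform in $u$ and in the error law, and $H\gtrsim A\psi^2$. Choose $\Lambda$ and $\varepsilon$, then $c_0$, and finally $A$. This proves (U). □

### 6.3. Proof of Theorem 4.2

Let $\psi=n^{-e}$. We construct admissible errors $\epsilon^0,\epsilon^1$ and a random $u\in\Sigma(\beta,L)$, independent of $\epsilon^1$, such that

$$\mathbb P(\|u\|<ca\psi)+\operatorname{TV}\big(\epsilon^0,\ u(\cdot/n)+\epsilon^1\big)\tag{6.18}$$

is as small as desired, for a suitable constant $a>0$. Here TV is the total variation distance between the laws on $I_n$. For every test, $R_0+R_1(\cdot,ca\psi)$ is at least one minus (6.18), so (L) follows.

Throughout this subsection, $\epsilon^1=w$ and $\sigma_w=\sigma$. Fix a nonzero smooth $\varphi$ supported in $(0,1)^N$, with $0\le\varphi\le1$. Put $f(i)=\varphi(i/b)$ and

$$u(t)=\theta\sum_zU_z\varphi\big((nt-z)/b\big).\tag{6.19}$$

If the bumps are disjoint and $\theta\le c(b/n)^\beta$, then $u\in\Sigma(\beta,L)$.

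**The classical case: $e=e_1$.** This is Ingster's construction [11]. Take $b=b(\psi)$, $\theta=a\psi$, centres $z\in b\mathbb Z^N$, independent signs, and $\epsilon^0=w$. Then $\|u\|\gtrsim a\psi$. By Lemma 6.6(ii), the squared Hellinger distance is $O((n/b)^N(\theta^2b^N)^2)=O(a^4)$.

In the other cases, the centres lie in $\Pi_b$ and $\epsilon^0=w+\eta$, where $\eta$ is a bump field built from the same centres and signs as $u$. The idea of absorbing a signal into unknown noise is also used in [12]. Here we must verify the mixing condition.

The number of active bumps contained in $[0,n]^N$ has mean of order $p(n/b)^N$ and variance of at most that order. Each contributes a constant multiple of $\theta^2(b/n)^N$ to $\|u\|^2$. In every case below, $\sup|\eta_i|\to0$.

**Case (a): $e=\max(e_0,e_2)$.** Take $b=b(\psi)$, $\theta=a\psi$, density $1$ and shape $\theta f$. Then $\eta_i=u(i/n)$, so the total variation in (6.18) is zero. Also $\|u\|\gtrsim a\psi$ with probability tending to one. The inequalities $e\ge e_0$ and $e\ge e_2$ give

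$$\psi^2\lesssim b^{-N},\qquad\psi^2\lesssim b^{-\xi-N/2}.\tag{6.20}$$

The absolute covariances of $\eta$ sum to $O(\theta^2b^N)=O(a^2)$.

By Lemma 6.6(i), changing the sign of one bump changes a smoothed indicator by $O(\theta b^{N/2})$. Conditioning on everything except the sign of the bump covering $i$ gives $|\mathbb E\eta_iG(\eta_{E_2})|\lesssim\theta^2b^{N/2}$. By Lemma 6.6(iii),

$$\alpha(E_1,E_2)\lesssim a^2|E_1|b^{-\xi}.$$

The coefficient vanishes beyond distance $4\sqrt Nb$. Thus $w+\eta$ has mixing constant $O(a^2)$.

**Case (b): $e=e_3$ and $N/2<\xi<\vartheta N$.** Take

$$b\asymp n^{\beta/(\beta+N-\xi)},\qquad\theta=a(b/n)^\beta\asymp ab^{\xi-N},\qquad p=b^{N-2\xi},$$

and shape $\theta f$. Again $\eta_i=u(i/n)$. Since $\xi<\vartheta N$, we have $p(n/b)^N\to\infty$. With probability tending to one,

$$\|u\|^2\gtrsim p\theta^2\asymp a^2b^{-N}\asymp a^2\psi^2.$$

The absolute covariances of $\eta$ sum to $O(a^2)$. Since $\mathbb E|\eta_0|\le p\theta\lesssim ab^{-\xi}$, Lemma 6.6(iii) gives mixing constant $O(a)$.

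**Case (c): $e=\max(e_4,e_5)$ and $\vartheta N\le\xi<N$.** With $x,y$ as in (6.9), take a power of two $b\in[nx,2nx)$. By (6.9) and (6.10),

$$y^2n^N\le1,\qquad y^{2+N/\xi}n^N\lesssim b^{-\xi},\qquad y^{-1/\xi}\le b.\tag{6.21}$$

Choose a power of two $\ell\asymp y^{-1/\xi}$ with $\ell\le b$. For a large constant $M$, put

$$\theta=ax^\beta,\qquad p=Mx^N,\qquad\pi=M^{-2}(\ell/b)^N.$$

Divide $Q_b$ into cubes $Q$ of side $\ell$, carrying independent Bernoulli$(\pi)$ variables $\zeta_Q$. Use the centred shape

$$d(i)=\theta f(i)(1-\zeta_Q/\pi),\qquad i\in Q.$$

With probability $1-O(1/M)$, some active bump lies inside the grid, and then $\|u\|\gtrsim a\psi$. The expected number of variables $\zeta_Q=1$ in active bumps meeting the grid is $O(1/M)$. If there are none, $\eta_i=u(i/n)$ on $I_n$. Hence (6.18) is $O(1/M)$.

By (6.21), $\sup|\eta_i|\le\theta/\pi\lesssim aM^2y^{N/\xi-1}\to0$, and

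$$\mathbb E|\eta_0|\lesssim aM\ell^{-\xi},\qquad
\mathbb E\eta_0^2\le p\theta^2/\pi\asymp a^2M^3y^2(n/\ell)^N\lesssim a^2M^3\min(b^{-\xi},\ell^{-N}).\tag{6.22}$$

Values of $d$ in different cubes $Q$ are uncorrelated. The absolute covariances of $\eta$ therefore sum to $O(a^2M^3)$.

At distances at most $\sqrt N\ell$, use the first bound of Lemma 6.6(iii). At larger distances, given the centres and signs, each $\eta_i$ with $i\in E_1$ is centred and independent of $\eta_{E_2}$. The second bound then gives $\alpha(E_1,E_2)\lesssim a^2M^3|E_1|b^{-\xi}$. The coefficient vanishes beyond $4\sqrt Nb$. So the mixing constant is $O(aM+a^2M^3)$. Choose $M$ large and then $a$ small.

By (F1) and (F2), these cases are exhaustive. □

### 6.4. Proof of Theorem 4.3

**Proof of (i).** If $\tilde e=e$, apply Theorem 4.1. Otherwise $e<\tilde e\le\min(\beta,e_1,q)$. Put $\psi=n^{-\tilde e}$, $b=b(\psi)$ and $\Xi_k=W_kW_{k'}-\mathbb EW_kW_{k'}$. Then

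$$T_5=\operatorname{av}_ku_ku_{k'}+2\operatorname{av}_ku_{k'}W_k+\operatorname{av}_k\Xi_k.$$

The first term is at least $c\|u\|^2-C\psi^2$, by (6.4). The second has standard deviation $O(n^{-N/2}(\|u\|+\psi))$. Both vanish under $H_0$. It suffices to prove that $\mathbb E|\operatorname{av}_k\Xi_k|\lesssim\psi^2$.

Expanding the block means and using (6.1) gives $\mathbb EW_k^2W_{k'}^2\lesssim b^{-2N}+b^{-\xi}$. In the same way, $|\operatorname{Cov}(\Xi_k,\Xi_l)|\lesssim(b|k-l|)^{-\xi}$ when $|k-l|_\infty\ge6$.

If $\xi>N$, it follows that

$$\mathbb E|\operatorname{av}_k\Xi_k|\lesssim(nb)^{-N/2}+(b/n)^{N/2}b^{-\xi/2}\lesssim\psi^2,$$

because $\tilde e\le\min(e_1,q)$.

If $\xi<N$, then $e_0<\tilde e<N/4$. This gives $\beta<N/2$ and $b=o(\sqrt n)$. Group the blocks into dyadic cubes of side $\ell\asymp n^{N/(N+\xi)}$, so that $\ell\ge4b$. The mean of $\Xi_k$ over one cube has variance $O((\ell b)^{-N}+\ell^{-\xi})$.

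Sort the cubes by parity and subtract successive conditional means, as in Lemma 6.2. Each cube mean is an average of centred products of two errors, so (6.1) bounds the $L_1$ norm of its conditional mean by $C\ell^{-\xi}$. Hence

$$\mathbb E|\operatorname{av}_k\Xi_k|\lesssim\ell^{-\xi}+(\ell/n)^{N/2}\{(\ell b)^{-N}+\ell^{-\xi}\}^{1/2}\lesssim n^{-2q}+(nb)^{-N/2}\lesssim\psi^2.$$

**Proof of (ii).** Let $\psi=n^{-\tilde e}$. If $\tilde e=e_1$, use the classical construction. If $\tilde e=\beta$, use it with $b=1$, so that $u$ vanishes at every design point.

Otherwise $\tilde e=\max(e,q)<e_1$. If $e=\max(e_0,e_2)$, construction (a) works with the present $\psi$, since (6.20) still holds. In the remaining case, $e=e_*<\min(e_1,e_2)$. Then (F2) and (F3) give $\xi<N$ and $\beta>N/2$. Thus $e>e_0>N/4>q$, so $\tilde e=e$, and construction (b) or (c) applies.

We shall find centred stationary fields $V^0,V^1$ that are close in total variation on $I_n$, with covariances satisfying

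$$\gamma_{V^1}=\gamma_{V^0}+\gamma_\eta.\tag{6.23}$$

*Constructions (a) and (b).* Here $\gamma_\eta=\iota_bp\theta^2f\star f$, with $p\theta^2\asymp a^2\psi^2$ and $\psi^2\lesssim\min(b^{-N},b^{-\xi})$. If $\xi>N$, put $\ell=b$. If $\xi<N$, take a power of two $\ell\asymp\psi^{-2/\xi}$ with $\ell\ge b$.

Let $\Omega(t)$ be the union of the cubes $z+Q_\ell$, $z\in\Pi_\ell$, each retained independently with probability $t$. With an independent copy of $\Pi_b$ and independent signs $U_z=\pm1$, define

$$V_i(t)=\frac B8\sum_{z\in\Pi_b\cap\Omega(t)}U_zf(i-z).$$

Its covariance is $(B/8)^2t\,\iota_\ell\ell^N\iota_b\,f\star f$. Its range of dependence is $O(\ell)$, so the argument for (6.11) gives mixing constant $O(t\ell^\xi)$.

Take $t=a\ell^{-\xi}$, $V^0=V(t)$ and $V^1=V(t+t')$, where $t'\asymp a^2\psi^2\lesssim at$ is chosen to satisfy (6.23). Given all other randomness, the restrictions to $I_n$ depend on $O((1+n/\ell)^N)$ retention variables. Their squared Hellinger distance is therefore at most

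$$C(1+n/\ell)^Nt'^2/t\lesssim a^3\psi^4\ell^\xi(1+n/\ell)^N\lesssim a^3.$$

For either choice of $\ell$, the last inequality follows from $\tilde e\ge q$. Finally, $\gamma_{V^1}=\kappa f\star f$, with $\kappa b^{2N}\lesssim a\ell^{-\xi}b^N\lesssim a\min(1,b^{N-\xi})$.

*Construction (c).* Take $V^0=0$. Let $V^1$ be a bump field with scale $b$, shape $Md$ and density $p/M^2$. Then (6.23) holds, and $V^1$ vanishes on $I_n$ with probability $1-O(1/M)$. Its supremum tends to zero and it satisfies the moment bounds (6.22). The argument of Case (c) gives mixing constant $O(aM+a^2M^3)$ for $w+V^1$.

Moreover, $\gamma_{V^1}=\kappa\,\mathbb E(\tilde f\star\tilde f)$, where $\tilde f$ is a uniformly chosen piece $f\mathbf 1_Q$, translated to $Q_\ell$. By (6.22), $\kappa\ell^{2N}\lesssim\ell^Np\theta^2/\pi\lesssim a^2M^3$.

*Conclusion.* In all cases, for small $a$, Lemma 6.7 gives a field $V$ with covariance $\lambda\delta-\gamma_{V^1}$. Take $\sigma_w^2=\sigma^2-\lambda$ and, with independent summands, put

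$$\epsilon^0=w+\eta+V^0+V,\qquad\epsilon^1=w+V^1+V.$$

Both have covariance exactly $\sigma^2\delta$. For small $a$, both are bounded by $B$ and have mixing constant at most $D$. The total variation in (6.18) is at most

$$\operatorname{TV}\big(\eta,u(\cdot/n)\big)+\operatorname{TV}(V^0,V^1),$$

which can be made as small as desired. This proves (L). □

### 6.5. Proof of Corollary 4.4

The inequalities $e_2\ge e_1$ and $e_5\ge e_1$ are equivalent to $\xi\ge N(4\beta+N)/(2(4\beta-N))$ and $\xi\ge\xi_\beta$, respectively. The first forces $\xi>N/2$.

If $\beta>N/2$, then $e_4<e_1$, so $e_*\ge e_1$ is equivalent to $e_5\ge e_1$. If $\beta\le N/2$, the first inequality forces $\xi>N$, and then $e_*=e_5>e_1$ by (F2). Hence $e=e_1$ if and only if $\xi\ge\xi^*(\beta)$.

Finally, $e_1<\beta$, so $\tilde e=e_1$ if and only if $e=e_1$ or $q\ge e_1$. The latter is equivalent to $\xi\ge2N$. □
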